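\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\rp}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title[The Exact Roughness Threshold for Robust Regulation]{The Exact Roughness Threshold for Robust Regulation of Port-Hamiltonian Systems with Continuous Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider impedance passive port-Hamiltonian systems of order $N$ with full boundary control and observation and a continuous Hamiltonian density. The roughness $V$ of the density is the coefficient of $\log(1/h)$ in its variation at scale $h$, measured in the Thompson metric. If $V<4N\lfloor (N-1)/2\rfloor$, then negative output feedback is exponentially stabilizing, and the controller of Humaloja and Paunonen achieves robust regulation when no signal frequency is a transmission zero. This constant is optimal. For every leading coefficient that admits waves in both directions, and zero lower order terms, we construct a H\"older continuous density of exactly this roughness for which no controller with square integrable boundary signals stabilizes the plant. We also find the optimal polynomial decay exponent above the threshold. For systems without internal losses, the threshold moves to $4N(N-1)$ if the boundary signals are unrestricted.
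\end{abstract}

\maketitle

\section{Introduction}

Strings, beams and dispersive waves on an interval can be written as port-Hamiltonian systems $\partial_tx=\sum_{j=0}^NP_j\partial_\zeta^j(\Hh x)$, where the Hamiltonian density $\Hh$ carries the material parameters. Humaloja and Paunonen \cite{HP} studied robust output regulation of these systems for arbitrary $N$, with every boundary value either controlled or measured. Their controller combines negative output feedback with a low-gain internal model. It rests on the statement that damping all boundary values gives exponential stability \cite[Lem.~7]{HP}, which is formulated there for every bounded and coercive $\Hh$. In this paper we determine how far this statement and the regulation theorem \cite[Thm.~8]{HP} hold among continuous densities.

Two effects compete at high frequencies. The damping acts on derivatives of the state, so for $N\ge3$ it becomes stronger as the wave number $k$ grows. On the other hand, a density that oscillates at scale $1/k$ reflects the wave and keeps it away from the boundary. The effects are comparable when the variation of $\Hh$ at scale $h$ grows like $V\log(1/h)$. We call $V=V(\Hh)$ the \emph{roughness} of $\Hh$ (Definition \ref{def:V}), and we put
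\begin{equation}\label{eq:const}
 m=\Big\lfloor\frac{N-1}{2}\Big\rfloor,\qquad V_N=4Nm,\qquad V_N^*=4N(N-1).
\end{equation}
For $N=1,\dots,6$ the values of $V_N$ are $0,0,12,16,40,48$.

Our main result is that $V_N$ is the exact threshold. If $V(\Hh)<V_N$, then full boundary damping is exponentially stabilizing, and the controller of \cite{HP} works under the usual condition on transmission zeros. At roughness $V_N$ there is a density, H\"older continuous with every exponent below one, for which most initial states cannot be stabilized by any square integrable boundary signals. Such a density exists, with zero lower order terms, for every $P_N$ except when $N$ is odd and $P_N$ is definite. In that exceptional case every continuous density gives exponential stability. In particular, \cite[Lem.~7, Thm.~8]{HP} need a regularity hypothesis at every order.

We also describe what remains above the threshold. The optimal decay exponent for classical solutions of the damped system is $2N^2/(V-V_N)$. If there are no internal losses and the boundary signals are unrestricted, then the exact threshold for stabilization is $V_N^*$. All of these are worst-case statements over the densities of a given roughness.

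The stability results of Augner and Jacob \cite{AJ} for first and even order systems assume a Lipschitz density; see \cite{Aug} for arbitrary order. For $N=1$, Schmid \cite{Sch} weakened this to bounded variation, and exponential stability was characterized through fundamental matrices by Trostorff and Waurick \cite{TW} and Kuettler and Waurick \cite{KW}. The latter paper contains a fully damped first order system, with infinitely many jumps in $\Hh$, that is not exponentially stable. Closest to our work are the results on the scalar wave equation. Castro and Zuazua \cite{CZ} showed that observability can fail for H\"older coefficients. Fanelli and Zuazua \cite{FZ} showed that an integral log-Lipschitz condition, that is, finite roughness, costs finitely many derivatives, and that a loss can occur. For the corresponding Cauchy problem, Ghisi and Gobbino \cite{GG} give upper and lower bounds for the loss that differ by a constant factor. We determine the loss exactly, for matrix densities and for all orders. To our knowledge the positive threshold for $N\ge3$ has not been observed before, and the exact exponents are new also for $N\le2$.

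Two ideas that we use go back to Colombini, De Giorgi and Spagnolo \cite{CDS}: regularizing the coefficient at the scale of the wavelength, and prescribing a growing solution in order to read off a resonant coefficient. Our passage from one frequency to a sequence of frequencies is in the spirit of \cite{CZ,GG}. The use of separate quadratic forms for propagating and evanescent waves follows Kreiss \cite{Kre}.

Section \ref{sec:plant} introduces the control system. Section \ref{sec:stab} contains the stability results and Section \ref{sec:ex} the examples. Section \ref{sec:reg} draws the consequences for regulation, and Section \ref{sec:beam} specializes them to the Euler-Bernoulli beam. A lemma from linear algebra is proved in the Appendix.

We write $\D(A)$, $\N(A)$ and $R(\lambda,A)$ for the domain, kernel and resolvent of $A$, and $T_A$ for its semigroup. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm, and $D=-i\partial_\zeta$. The positive constants $c$ and $C$ may change from line to line, and $f\asymp g$ means $cf\le g\le Cf$.

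\section{The plant, exosystem and controller}\label{sec:plant}

Let $P_j\in\mathbb C^{n\times n}$ satisfy $P_j^*=(-1)^{j+1}P_j$ for $1\le j\le N$, with $P_N$ invertible, and let $P_0\in L^\infty(a,b;\mathbb C^{n\times n})$ satisfy $\rp P_0\le0$. \emph{Throughout the paper, $\Hh$ is continuous on $[a,b]$ with Hermitian positive definite values.} On $X=L^2(a,b;\mathbb C^n)$ with $\langle x,z\rangle=\int_a^b z^*\Hh x$, define
$$
 \A x=\sum_{j=0}^NP_j(\Hh x)^{(j)},\qquad \D(\A)=\{x\in X:\Hh x\in H^N(a,b;\mathbb C^n)\}.
$$
Let $\Phi(\varphi)$ be the vector of the values of $\varphi,\dots,\varphi^{(N-1)}$ at $b$ and $a$, and put $\Gamma x=\Phi(\Hh x)\in\mathbb C^{2nN}$. Integration by parts gives a Hermitian form $\mathfrak b$ such that
\begin{equation}\label{eq:green}
 \langle\A x,z\rangle+\langle x,\A z\rangle=\mathfrak b(\Gamma x,\Gamma z)+2\langle(\rp P_0)\Hh x,\Hh z\rangle_{L^2}.
\end{equation}

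\begin{definition}
A \emph{fully damped realization} of $\A$ is its restriction to $\{x\in\D(\A):\Gamma x\in\mathcal W\}$, where $\mathcal W$ is an $nN$-dimensional subspace on which $\mathfrak b$ is negative definite. The matrix $P_N$ is \emph{unidirectional} if $N$ is odd and $P_N$ is definite, and \emph{bidirectional} otherwise.
\end{definition}

Full damping is the condition $W_B\Sigma W_B^*>0$ of \cite{HP}. A fully damped realization $A$ generates a contraction semigroup and has compact resolvent. This is \cite[Thm.~2.3]{AJ}, with $P_0\Hh$ added as a bounded dissipative perturbation. By \eqref{eq:green},
\begin{equation}\label{eq:diss}
 c|\Gamma x|^2\le-\rp\langle Ax,x\rangle\le\|(i\omega-A)x\|\,\|x\|,\qquad x\in\D(A),\ \omega\in\mathbb R.
\end{equation}
Thus an eigenfunction with an imaginary eigenvalue would solve a linear ordinary differential equation with zero Cauchy data, and so $A$ has no spectrum on $i\mathbb R$. The first inequality also gives $2c\int_0^\infty|\Gamma T_A(t)x|^2dt\le\|x\|^2$, so $\Gamma$ is an admissible observation operator for $A$.

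The plant is
$$
 \dot x=\A x,\qquad \B x=u+u_{dist},\qquad \Cc x=y,
$$
where $\B$ and $\Cc$ take values in $\mathbb C^{nN}$ and $(\B x,\Cc x)=W\Gamma x$ for an invertible matrix $W$. It is \emph{impedance passive} if $\rp\langle\A x,x\rangle\le\rp\langle\B x,\Cc x\rangle$ on $\D(\A)$. Since every boundary value is attained by states of arbitrarily small norm, passivity implies $\mathfrak b(\Gamma x,\Gamma x)\le2\rp\langle\B x,\Cc x\rangle$. Hence $A_\kappa=\A|_{\N(\B+\kappa\Cc)}$ is fully damped for $\kappa>0$. We write $P_\kappa(\cdot)$ for the transfer function of $(\A,\B+\kappa\Cc,\Cc)$.

The disturbance $u_{dist}$ and the reference $y_{ref}$ are linear functions of the state of an exosystem $\dot v=Sv$, where the matrix $S$ has simple eigenvalues $s_1,\dots,s_q\in i\mathbb R$. With $e=y-y_{ref}$, a controller has the form
\begin{equation}\label{eq:contr}
 \dot z=\mathcal G_1z+\mathcal G_2e,\qquad u=Kz+K'e,
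\end{equation}
with bounded operators and a Banach state space. Closed-loop solutions are classical solutions and their limits, where the initial states converge in norm and $x,z,e$ converge in $L^2_{loc}$.

\medskip\noindent\textbf{The Robust Output Regulation Problem} \cite{HP}\textbf{.} Find a controller such that
\begin{enumerate}
\item the closed loop is exponentially stable;
\item $e(\cdot)$ is square integrable with an exponentially growing weight, for all initial states;
\item property (2) persists under the perturbations of \cite[Assumption~2]{HP} that preserve property (1).
\end{enumerate}

\medskip
The minimal order controller of \cite{HP} is
\begin{equation}\label{eq:HP}
 \dot z_l=s_lz_l-e\quad(1\le l\le q),\qquad u=\epsilon\sum_{l=1}^qP_\kappa(s_l)^{-1}z_l-\kappa e .
\end{equation}
As in \cite{HP}, its feedthrough term is regarded as part of the plant in item (3). The proof of \cite[Thm.~8]{HP} establishes the following statement, which does not depend on \cite[Lem.~7]{HP}.
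\begin{quote}
(R) If $A_\kappa$ is exponentially stable, $\Cc$ is admissible for $A_\kappa$ and all $P_\kappa(s_l)$ are invertible, then \eqref{eq:HP} solves the robust output regulation problem for all sufficiently small $\epsilon>0$.
\end{quote}

\section{Roughness and exponential stability}\label{sec:stab}

The Thompson distance between positive definite matrices is
$$
 d(H_1,H_2)=\min\{t\ge0:e^{-t}H_1\le H_2\le e^tH_1\}.
$$
It is invariant under inversion and congruence, and for scalars it equals $|\log H_1-\log H_2|$.

\begin{definition}\label{def:V}
Extend $\Hh$ by $\Hh(b)$ to the right of $b$. Its \emph{variation at scale $h$} and its \emph{roughness} are
$$
 \var_h(\Hh)=\frac1h\int_a^bd\big(\Hh(\zeta),\Hh(\zeta+h)\big)\,d\zeta,\qquad
 V(\Hh)=\limsup_{h\to0+}\frac{\var_h(\Hh)}{\log(1/h)} .
$$
\end{definition}

The roughness does not depend on the units of length or of the state variables. Densities of bounded variation have roughness zero. If $d(\Hh(\zeta),\Hh(\zeta+h))\le Ch\log(1/h)$ for small $h$, then $V(\Hh)\le C(b-a)$.

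All our positive results follow from one estimate, in which no boundary conditions are imposed.

\begin{theorem}\label{thm:key}
Let $V(\Hh)<V<\infty$. There is a constant $C$ such that, for all real $\omega$ of sufficiently large modulus and all $x\in\D(\A)$,
\begin{equation}\label{eq:key}
 \|x\|\le C|\omega|^{\frac{V-V_N}{4N^2}}|\Gamma x|+C|\omega|^{\frac{V-V_N^*}{4N^2}}\|(i\omega-\A)x\| .
\end{equation}
If $P_N$ is unidirectional, then \eqref{eq:key} holds with $V=0$ for every continuous $\Hh$.
\end{theorem}

\begin{proof}
\emph{Step 1: a first order system.} Put $k=|\omega|^{1/N}$, $\varrho=\Hh^{-1}$ and $J=\sgn(\omega)\,i^{N-1}P_N$. The matrix $J$ is Hermitian. Let $Z=(Z_0,\dots,Z_{N-1})$ with $Z_j=k^{-j}D^j(\Hh x)$, and let
$$
 F(\zeta)=k^{1-N}\big|((i\omega-\A)x)(\zeta)\big|,\qquad \mathcal F=\int_a^bF^2 .
$$
With $M(r)Z=(Z_1,\dots,Z_{N-1},J^{-1}rZ_0)$, the definition of $\A$ gives
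\begin{equation}\label{eq:sys}
 |Z'-ikM(\varrho)Z|\le C(|Z|+F),\qquad k\ge1.
\end{equation}
By \eqref{eq:const}, it suffices to prove
\begin{equation}\label{eq:goal}
 \int_a^b|Z|^2\le Ck^{V/(2N)}\big(k^{-2m}|\Gamma x|^2+\mathcal F\big).
\end{equation}

\emph{Step 2: regularization.} Fix $V'\in(V(\Hh),V)$ and $\theta\in(0,1]$. Constants written $C_0$ do not depend on $\theta$, and $o(1)$ refers to $k\to\infty$ with $\theta$ fixed. Set $h=\theta/k$ and
$$
 r(\zeta)=\frac1h\int_\zeta^{\zeta+h}\varrho,\qquad \alpha=|r^{-1/2}r'r^{-1/2}|,\qquad\beta=1+k|\varrho-r|,\qquad\gamma=\alpha+\beta .
$$
The values of $r$ lie in a fixed compact set of positive definite matrices. We have $r'(\zeta)=(\varrho(\zeta+h)-\varrho(\zeta))/h$. Uniform continuity of $\varrho$ therefore gives
$$
 \eta:=k^{-1}\sup\gamma=o(1),\qquad \alpha(\zeta)\le(1+o(1))\,h^{-1}d(\varrho(\zeta),\varrho(\zeta+h)).
$$
Moreover, $\int_a^b|\varrho-r|\le C_0h^{-1}\int_0^ht\var_t(\Hh)\,dt$. It follows that
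\begin{equation}\label{eq:ab}
 \int_a^b\alpha\le(V'+o(1))\log k,\qquad\int_a^b\beta\le(C_0\theta+o(1))\log k .
\end{equation}
By \eqref{eq:sys} we have $Z'=ikM(r)Z+g$ with $|g|\le C_0(\beta|Z|+F)$.

\emph{Step 3: three energies.} We apply Lemma \ref{lem:alg} of the Appendix to $M=M(r(\zeta))$. It provides the spectral projections $\Pi_c,\Pi_s,\Pi_u$ of $M$ for the real axis and the upper and lower half-planes, and a Hermitian matrix $G_c$. Define
$$
 E_c=Z^*G_cZ,\qquad E_s=\int_0^\infty|e^{itM}\Pi_sZ|^2dt,\qquad E_u=\int_0^\infty|e^{-itM}\Pi_uZ|^2dt,
$$
and $E_e=E_s+E_u$. Then $E_\bullet\asymp|\Pi_\bullet Z|^2$ for $\bullet=c,s,u$, and $|Z|^2\asymp E_c+E_e$.

We have $E_s=(\Pi_sZ)^*G_s\Pi_sZ$, where $G_s$ and $\Pi_s$ are smooth functions of $r$. The term $ikMZ$ contributes $-k|\Pi_sZ|^2$ to $E_s'$. The terms containing $r'$ or $g$ are bounded by $C|\Pi_sZ|(\gamma|Z|+F)$. The same holds for $-E_u'$ with $\Pi_u$. Young's inequality and $\gamma\le\eta k$ give
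\begin{equation}\label{eq:su}
\begin{aligned}
 E_s'&\le-2ckE_s+C(\eta\gamma|Z|^2+F^2),\\
 -E_u'&\le-2ckE_u+C(\eta\gamma|Z|^2+F^2).
\end{aligned}
\end{equation}
Since $G_cM$ is Hermitian, $E_c'=Z^*G_c'Z+2\rp Z^*G_cg$. Part b) of Lemma \ref{lem:alg} yields
$$
 |E_c'|\le\frac\alpha NE_c+C_0\alpha|Z-\Pi_cZ||Z|+C_0|\Pi_cZ|(\beta|Z|+F).
$$
Using Young's inequality and $\gamma\ge1$, we obtain
\begin{equation}\label{eq:c}
 |E_c'|\le(\lambda-\theta\gamma)E_c+C(\gamma E_e+F^2),\qquad\lambda:=\frac\alpha N+C_0\beta+2\theta\gamma .
\end{equation}

\emph{Step 4: integration from both ends.} Let
$$
 w(\zeta)=\exp\Big(-\min\Big\{\int_a^\zeta\lambda,\int_\zeta^b\lambda\Big\}\Big),
$$
and put $\mathcal I=\int_a^bw\gamma|Z|^2$ and $\mathcal T=|Z(a)|^2+|Z(b)|^2$. Then $w\le1$ and $w(a)=w(b)=1$. There is a point $\zeta_0$ with $w'=-\lambda w$ on $(a,\zeta_0)$ and $w'=\lambda w$ on $(\zeta_0,b)$. Integrating $(wE_c)'$ over these two intervals and using \eqref{eq:c}, we get
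\begin{equation}\label{eq:cint}
 \theta\int_a^bw\gamma E_c\le C\Big(\mathcal T+\int_a^bw\gamma E_e+\mathcal F\Big).
\end{equation}
For large $k$ we have $\lambda\le ck$, so \eqref{eq:su} implies
$$
 (wE_s)'\le-ck\,wE_s+C(\eta w\gamma|Z|^2+F^2),
$$
and similarly for $-(wE_u)'$. Direct integration and Gronwall's inequality give, respectively,
\begin{align}
 k\int_a^bwE_e&\le C(\mathcal T+\eta\mathcal I+\mathcal F),\label{eq:eint}\\
 E_s(b)+E_u(a)&\le C(e^{-ck(b-a)}\mathcal T+\eta\mathcal I+\mathcal F).\label{eq:eend}
\end{align}
Since $\gamma\le\eta k$ and $\eta=o(1)$, the estimates \eqref{eq:cint} and \eqref{eq:eint} imply $\mathcal I\le C(\mathcal T+\mathcal F)$. Part c) of Lemma \ref{lem:alg} and \eqref{eq:eend} now give
\begin{equation}\label{eq:T}
 \mathcal T\le C\big(k^{-2m}|\Gamma x|^2+E_u(a)+E_s(b)\big)\le C\big(k^{-2m}|\Gamma x|^2+\mathcal F\big)+o(1)\mathcal T .
\end{equation}
Hence $\mathcal I\le C(k^{-2m}|\Gamma x|^2+\mathcal F)$. By \eqref{eq:ab}, $\int_a^b\lambda\le(V'/N+C_0\theta+o(1))\log k$. If $\theta$ is small and $k$ is large, then $\min w=\exp(-\frac12\int_a^b\lambda)\ge k^{-V/(2N)}$. This proves \eqref{eq:goal}.

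\emph{Step 5: the unidirectional case.} Take $\theta=1$. The inequalities \eqref{eq:su} and $\eta=o(1)$ used only the continuity of $\Hh$. With $\mathcal I_\infty=\sup|Z|^2$ they give $\sup E_e\le C(\mathcal T+\eta\mathcal I_\infty+\mathcal F)$, as well as \eqref{eq:eend} with $\mathcal I_\infty$ in place of $\mathcal I$. Let $Q=Z^*\JJ Z$, with $\JJ$ as in the Appendix. By part a) of Lemma \ref{lem:alg}, $Q=\pm E_c+O(E_e)$, so $|Z|^2\le C(|Q|+E_e)$. As $\JJ M(\varrho)$ is Hermitian, \eqref{eq:sys} gives $|Q'|\le C(|Q|+E_e+F^2)$. Gronwall's inequality yields $\mathcal I_\infty\le C(\mathcal T+\sup E_e+\mathcal F)$, and thus $\mathcal I_\infty\le C(\mathcal T+\mathcal F)$. Now \eqref{eq:T} holds as before, and \eqref{eq:goal} follows with $V=0$.
\end{proof}

We recall two results on a bounded semigroup on a Hilbert space whose generator $A$ has no spectrum on $i\mathbb R$. It is exponentially stable if and only if $R(i\omega,A)$ is bounded for $\omega\in\mathbb R$ \cite{Pru}. For $s>0$, we have $\|T_A(t)A^{-1}\|=O(t^{-1/s})$ if and only if $\|R(i\omega,A)\|=O(|\omega|^s)$ as $|\omega|\to\infty$ \cite{BT}.

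\begin{theorem}\label{thm:stab}
Let $A$ be a fully damped realization of $\A$.
\begin{enumerate}[a)]
\item If $V(\Hh)<V_N$, or if $P_N$ is unidirectional, then $A$ is exponentially stable.
\item If $V_N\le V(\Hh)<V<\infty$, then $\|T_A(t)A^{-1}\|=O\big(t^{-2N^2/(V-V_N)}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:key} holds for some $V\ge0$, and insert \eqref{eq:diss}. Since $V_N^*\ge2V_N$, the second exponent in \eqref{eq:key} is at most twice the first. Young's inequality gives
$$
 \|R(i\omega,A)\|=O\big(|\omega|^{(V-V_N)/(2N^2)}\big),\qquad|\omega|\to\infty .
$$
This proves b). For a), take $V=V_N$, or $V=0$ in the unidirectional case.
\end{proof}

\section{Densities that attain the bounds}\label{sec:ex}

In this section we show that both exponents in \eqref{eq:key} are optimal for every bidirectional $P_N$.

\begin{theorem}\label{thm:ex}
Let $P_N$ be bidirectional, $P_0=\dots=P_{N-1}=0$ and $0\le V<\infty$. There is a density $\Hh\in\bigcap_{\sigma<1}C^\sigma$ with $V(\Hh)=V$, together with real numbers $\omega_j$, $|\omega_j|\to\infty$, and unit vectors $x_j,x_j^0\in\D(\A)$, such that
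\begin{align}
 |\Gamma x_j|&=o\big(|\omega_j|^{\frac{V_N-V}{4N^2}}\big), &\|(i\omega_j-\A)x_j\|&=O(|\omega_j|^{-s})\ \text{ for all }s>0,\label{eq:qm}\\
 \Gamma x_j^0&=0, &\|(i\omega_j-\A)x_j^0\|&=o\big(|\omega_j|^{\frac{V_N^*-V}{4N^2}}\big).\label{eq:qm0}
\end{align}
For any given $\sigma<1$, the density can be chosen arbitrarily close in $C^\sigma$ to a constant matrix $\Hh_0$. If $N$ is even, then $\Hh_0>0$ can be prescribed and $\Hh$ is a scalar function times $\Hh_0$.
\end{theorem}

We work with a real model operator $L=\Lambda\partial^N$ and a wave $\phi$, defined by
$$
\begin{aligned}
 \Lambda&=(-1)^{N/2}, & \phi(s)&=\cos s &&\text{for even }N,\\
 \Lambda&=\Omega^N,\quad\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}, &\phi(s)&=\begin{bmatrix}\cos s\\ \sin s\end{bmatrix}&&\text{for odd }N.
\end{aligned}
$$
In both cases $L\phi=\phi$ and $\phi''=-\phi$, and hence $\Lambda\phi^{(N-1)}=-\phi'$. A \emph{profile} is a smooth function $\varrho$ on $[a,b]$ whose values are real symmetric positive definite matrices of the size of $\Lambda$, and which equals $I$ near $a$ and $b$. Its \emph{length} is $\ell(\varrho)=\int_a^b|\varrho^{-1/2}\varrho'\varrho^{-1/2}|$. The integrand bounds $|(\log\xi^*\varrho\xi)'|$ for every vector $\xi\neq0$, so $\var_h(\varrho)\le\ell(\varrho)$ for all $h$.

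The first lemma provides a periodic modulation that reflects $\phi$ with almost the least possible variation. It also provides boundary layers that remove all traces of order above $m$.

\begin{lemma}\label{lem:cell}\hfill
\begin{enumerate}[a)]
\item For every $\varepsilon>0$ there are smooth real $2\pi$-periodic functions $p=p^T$ and $\phi_1$ such that
$$
 L\phi_1-\phi_1=p\phi+N\phi',\qquad\frac1{2\pi}\int_0^{2\pi}|p'|\le2N+\varepsilon .
$$
\item On each of the half-lines $s\ge0$ and $s\le0$, the equation $L\Psi=\Psi$ has a real solution $\Psi(s)=\phi(s+s_0)+\xi(s)$ such that $\xi$ and its derivatives decay exponentially and $\Psi^{(j)}(0)=0$ for $m<j<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) For odd $N$ take $\phi_1=0$ and $p=-N(\phi'\phi^T+\phi\phi'^T)$. As $\phi$ and $\phi'$ are orthonormal, $p\phi=-N\phi'$, and $p'=2N(\phi\phi^T-\phi'\phi'^T)$ has norm $2N$.

For even $N$, the kernel of $L-1$ on $2\pi$-periodic functions is spanned by $\cos$ and $\sin$. So $\phi_1$ exists provided that
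$$
 \int_0^{2\pi}p(s)\cos^2s\,ds=0,\qquad\int_0^{2\pi}p(s)\cos s\sin s\,ds=N\pi .
$$
The square wave $\frac{N\pi}2\sgn(\sin2s)$, which is the quarter-wave stack of optics, satisfies both conditions. Its variation over a period $2\pi$ is $4N\pi$. Convolve it with a narrow, even, nonnegative mollifier. The result is odd, so the first condition persists, and the variation does not increase. Multiplication by a constant close to one restores the second condition.

b) The bounded real solutions on a half-line form the direct sum of two spaces. One is two-dimensional and consists of the multiples of translates of $\phi$. The other consists of exponentially decaying solutions, and has dimension $m$ for even $N$ and $2m$ for odd $N$. The number of conditions at $s=0$ is $m+1$ and $2m$, respectively, so some nonzero bounded solution satisfies them.

Suppose that this solution were decaying. After diagonalizing $\Lambda$, each component would be a combination of $m$ exponentials with distinct nonzero exponents, with $N-1-m\ge m$ consecutive derivatives vanishing at $0$. By Vandermonde's determinant it would be zero. Hence the oscillating part is nonzero, and we normalize its amplitude to one.
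\end{proof}

Next we trap a wave of one high frequency by a small change of a given profile.

\begin{lemma}\label{lem:step}
Let $\varrho_0$ be a profile, $\nu>0$ and $V>4N\nu$. There are $C>0$ and $\chi_0\in C_c^\infty(a,b)$, $0\le\chi_0\le1$, with the following property. For every large $k$ there are a profile $\varrho$ and a smooth solution $\psi$ of $L\psi=k^N\varrho\psi$ such that
\begin{gather}
 |\varrho-\varrho_0|\le Ck^{-1}\log k,\qquad|\varrho'|\le C\log k,\qquad\ell(\varrho)\le V\log k,\label{eq:s1}\\
 \|\chi_0\psi\|_{L^2}\ge k^\nu/C,\quad|\Phi(\psi)|\le Ck^m,\quad\|(L-k^N\varrho)(\chi_0\psi)\|_{L^2}\le Ck^{N-1}.\label{eq:s2}
\end{gather}
\end{lemma}

\begin{proof}
We write $f=O_k(g)$ if $|f^{(l)}|\le C_lk^lg$ pointwise for every $l\ge0$, with $C_l$ independent of $k$.

\emph{Step 1: an approximate solution.} Choose $\varepsilon>0$ with $2\nu(2N+\varepsilon)<V$, and take $p,\phi_1$ from Lemma \ref{lem:cell}. Let $\Psi_a=\phi(\cdot+s_a)+\xi_a$ and $\Psi_b=\phi(\cdot+s_b)+\xi_b$ be the solutions from that lemma on $s\ge0$ and $s\le0$, respectively. Write $\varrho_0=\mu^NB^2$, where $\mu>0$ is scalar, $B>0$ is symmetric and $\det B=1$. Then $B\Lambda B=\Lambda$.

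Fix $0<\delta<(b-a)/6$ such that $\varrho_0=I$ within distance $3\delta$ of the end points. Let $\chi\in C_c^\infty(a+3\delta,b-3\delta)$ increase from $0$ to $1$, equal $1$ on an interval, and decrease to $0$. Let $\chi_1$ be smooth, equal to $0$ on $[a,a+3\delta]$ and to $1$ on $[b-3\delta,b]$. Put
$$
 g=k^{\nu\chi},\qquad\eta=\frac{g'}{k\mu g}=\frac{\nu\chi'\log k}{k\mu},\qquad\vartheta(\zeta)=s_a+k\int_a^\zeta\mu+\tau\chi_1(\zeta),
$$
where $\tau\in[0,2\pi)$ is chosen so that $\vartheta(b)\equiv s_b$ modulo $2\pi$. Define
$$
 \psi_1=gB^{-1}\big(\phi(\vartheta)+\eta\phi_1(\vartheta)\big),\qquad\varrho_1=\mu^NB\big(I+\eta p(\vartheta)\big)B .
$$
We have $\vartheta'=k\mu+O(1)$ and $g^{(l)}=O(g\log^lk)$. In the Leibniz expansion of $k^{-N}L\psi_1$ we keep the terms in which all derivatives fall on $\phi$ or $\phi_1$, and those in which one falls on $g$ and the others on $\phi$. The rest is $O_k(g/k)$. Using $\Lambda B^{-1}=B\Lambda$, we find
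\begin{align*}
 k^{-N}L\psi_1&=g\mu^NB\big(\phi+\eta(L\phi_1-N\phi')\big)+O_k(g/k),\\
 \varrho_1\psi_1&=g\mu^NB\big(\phi+\eta(\phi_1+p\phi)\big)+O_k(g/k),
\end{align*}
where the periodic functions are evaluated at $\vartheta$. The main terms agree by part a) of Lemma \ref{lem:cell}.

Let $\chi_a$ and $\chi_b$ be smooth cut-offs that equal $1$ within distance $2\delta$ of $a$ and $b$, respectively, and vanish beyond distance $3\delta$. Set
$$
 \psi_2=\psi_1+\chi_a\,\xi_a(k(\zeta-a))+\chi_b\,\xi_b(k(\zeta-b)).
$$
Within distance $2\delta$ of the end points, $\psi_2$ equals $\Psi_a(k(\zeta-a))$ or $\Psi_b(k(\zeta-b))$. The cut-offs cause only exponentially small errors. Thus the residual $R=k^{-N}L\psi_2-\varrho_1\psi_2$ is $O_k(g/k)$ and is supported in $[a+2\delta,b-2\delta]$. Moreover,
\begin{equation}\label{eq:shape}
 \psi_2/g=B^{-1}\phi(\vartheta)+O_k(k^{-1}\log k)\quad\text{on }[a+\delta,b-\delta].
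\end{equation}

\emph{Step 2: removing the residual.} We find a function $\psi$ and a real symmetric $\varrho_2=O_k(1/k)$ such that $L\psi=k^N(\varrho_1+\varrho_2)\psi$ and $\psi-\psi_2=O_k(g/k)$. Both $\varrho_2$ and $\psi-\psi_2$ will be supported in $(a+\delta,b-\delta)$.

For odd $N$, \eqref{eq:shape} shows that $|\psi_2|\ge cg$ on $[a+\delta,b-\delta]$. We take $\psi=\psi_2$ and, on this interval,
$$
 \varrho_2=\frac{R\psi^T+\psi R^T}{|\psi|^2}-\frac{(\psi^TR)\,\psi\psi^T}{|\psi|^4},\qquad\text{so that}\quad\varrho_2\psi=R .
$$

For even $N$, \eqref{eq:shape} shows that the zeros $z$ of $\psi_2$ in $[a+\delta,b-\delta]$ are at least $c/k$ apart. It also gives a small fixed $c_1>0$ such that $|(\psi_2/g)'|\ge ck$ on the disjoint intervals $|\zeta-z|\le c_1/k$, while $|\psi_2/g|\ge c$ on the rest of $[a+\frac32\delta,b-\frac32\delta]$. Take a real $\beta\in C_c^\infty(-c_1,c_1)$ with $\beta(s)=\Lambda s^N/N!$ near $0$, and set
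$$
 \psi(\zeta)=\psi_2(\zeta)-\sum_zR(z)\,\beta(k(\zeta-z)).
$$
The correction is $O_k(g/k)$, because $g$ changes by a bounded factor over distances of order $1/k$. So $\psi$ obeys the same lower bounds as $\psi_2$, and it still vanishes at each $z$. The new residual $\tilde R=k^{-N}L\psi-\varrho_1\psi$ is $O_k(g/k)$ and is supported in $(a+\frac32\delta,b-\frac32\delta)$. It vanishes at each $z$, since $\beta(0)=0$ and $(L\beta)(0)=1$.

Put $\varrho_2=\tilde R/\psi$ on the last interval and $\varrho_2=0$ elsewhere. For $|\zeta-z|\le c_1/k$ we have
$$
 \varrho_2(\zeta)=\frac{\int_0^1(\tilde R/g)'(z+t(\zeta-z))\,dt}{\int_0^1(\psi/g)'(z+t(\zeta-z))\,dt}.
$$
The numerator is $O_k(1)$, and the denominator is $O_k(k)$ with modulus at least $ck$. At the remaining points we divide by $|\psi/g|\ge c$. Hence $\varrho_2$ is smooth and $O_k(1/k)$.

\emph{Step 3: the estimates.} For large $k$, $\varrho=\varrho_1+\varrho_2$ is a profile. It satisfies the first bound in \eqref{eq:s1}, and
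$$
 \varrho'=\nu\chi'\log k\cdot\mu^NB\,p'(\vartheta)B+O(1).
$$
This gives the second bound. Since $\varrho=\mu^NB^2+o(1)$, it also gives
$$
 \ell(\varrho)=\nu\log k\int_a^b|\chi'|\,|p'(\vartheta)|+o(\log k).
$$
Averaging over the periods of $\vartheta$ shows that the integral tends to $\int_a^b|\chi'|=2$ times the mean of $|p'|$. The third bound follows from the choice of $\varepsilon$.

Choose $\chi_0$ equal to $1$ on $[a+\delta,b-\delta]$. The first bound in \eqref{eq:s2} follows from \eqref{eq:shape} on the interval where $g=k^\nu$. The second follows from part b) of Lemma \ref{lem:cell}. For the third, the commutator $[L,\chi_0]$ has order $N-1$, and $\psi=O_k(1)$ on the support of its coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Put $\nu_j=V/(4N)+1/j$ and $V^{(j)}=4N\nu_j+1/j$. Start at an index $j_0$ with $\varrho_{j_0}=I$ and $k_{j_0}=h_{j_0}=1$. For $j>j_0$ apply Lemma \ref{lem:step} to $\varrho_{j-1}$, $\nu_j$ and $V^{(j)}$. This gives a constant $C_j$, a cut-off $\chi_{0,j}$ and, for $k=k_j$, a profile $\varrho_j$ and a solution $\psi_j$. Write $h_j=k_j^{-1+1/j}$. By \eqref{eq:s1} and interpolation, $\|\varrho_j-\varrho_{j-1}\|_{C^{1-1/j}}$ is $O(k_j^{-1/j}\log k_j)$ as $k_j\to\infty$. We can therefore take $k_j\ge k_{j-1}+1$ so large that
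\begin{gather*}
 \sup d(\varrho_j,\varrho_{j-1})\le h_j\le h_{j-1}/2,\qquad C_j^2k_j^{-1/j}\le1/j,\\
 \|\varrho_j-\varrho_{j-1}\|_{C^{1-1/j}}\le2^{-j}e^{-k_{j-1}} .
\end{gather*}
The profiles converge in every $C^\sigma$, $\sigma<1$, to a positive definite function $\varrho$. For a given $\sigma$, the limit is as close to $I$ as we wish if $j_0$ is large. Moreover, $|\varrho-\varrho_j|\le e^{-k_j}$ and $d(\varrho,\varrho_j)\le2h_{j+1}$. For $h_{j+1}\le h<h_j$ we obtain
$$
 \var_h(\varrho)\le\ell(\varrho_j)+4(b-a)\le\frac{V^{(j)}}{1-1/j}\log\frac1h+4(b-a),
$$
and so $V(\varrho)\le V$. With $\psi_j^0=\chi_{0,j}\psi_j$, the bounds \eqref{eq:s2} give, in the norm of $L^2$,
\begin{gather*}
 |\Phi(\psi_j)|\le j^{-1}k_j^{m-\frac V{4N}}\|\psi_j\|,\qquad\|(L-k_j^N\varrho)\psi_j\|\le k_j^Ne^{-k_j}\|\psi_j\|,\\
 \|(L-k_j^N\varrho)\psi_j^0\|\le\big(j^{-1}k_j^{N-1-\frac V{4N}}+k_j^Ne^{-k_j}\big)\|\psi_j^0\| .
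\end{gather*}

It remains to embed the model. With the Hermitian matrix $J=i^{N-1}P_N$ we have $\A x=iJD^N(\Hh x)$. For even $N$, choose $\xi\ne0$ and a real $\lambda\neq0$ with $J\xi=\lambda\Hh_0^{-1}\xi$. Put $\Hh=\Hh_0/\varrho$, and associate with $\psi$ the state $x=\Hh^{-1}\psi\xi$. Then
$$
 (\A-i\lambda k^N)x=i\lambda(L\psi-k^N\varrho\psi)\,\Hh_0^{-1}\xi .
$$
For odd $N$ the matrix $J$ is indefinite, so $T^*JT=i\Omega\oplus J_1$ for some invertible $T$ and some Hermitian, possibly empty, block $J_1$. Note that $i\Omega D^N=L$. Put $\lambda=1$, $\Hh=T(\varrho^{-1}\oplus I)T^*$ and $x=\Hh^{-1}T(\psi,0)$. Then
$$
 (\A-ik^N)x=i(T^*)^{-1}(L\psi-k^N\varrho\psi,\,0).
$$
In both cases we take $\omega_j=\lambda k_j^N$ and normalize the states associated with $\psi_j$ and $\psi_j^0$. This gives \eqref{eq:qm} and \eqref{eq:qm0}, and $V(\Hh)=V(\varrho)\le V$. If $V(\Hh)<V$, then \eqref{eq:qm} would contradict Theorem \ref{thm:key}. Hence $V(\Hh)=V$.
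\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\A$ be as in Theorem \ref{thm:ex} with $V\ge V_N$, and let $A$ be any fully damped realization. Then $A$ is not exponentially stable. If $V>V_N$, then $\|T_A(t)A^{-1}\|=O(t^{-s})$ holds if and only if $s<2N^2/(V-V_N)$.
\end{corollary}

\begin{proof}
Let $z_j=R(i\omega_j,A)x_j$. By \eqref{eq:green} and \eqref{eq:diss},
$$
\begin{aligned}
 1&=\langle(i\omega_j-\A)z_j,x_j\rangle=\langle z_j,(\A-i\omega_j)x_j\rangle-\mathfrak b(\Gamma z_j,\Gamma x_j)\\
 &\le\|z_j\|\,\|(i\omega_j-\A)x_j\|+C\|z_j\|^{1/2}|\Gamma x_j| .
\end{aligned}
$$
Together with \eqref{eq:qm}, this shows that $|\omega_j|^{-(V-V_N)/(2N^2)}\|R(i\omega_j,A)\|\to\infty$. The claims follow from \cite{Pru,BT} and part b) of Theorem \ref{thm:stab}.
\end{proof}

\section{The limits of robust regulation}\label{sec:reg}

We now show that at roughness $V_N$ it does not help to change the controller. For this we need a notion of solution that refers to no feedback law. Suppose that $\rp P_0=0$ and $u_{dist}=0$. We call $(x,u,y)\in L^2_{loc}$ a \emph{trajectory from $x_0$} if
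\begin{equation}\label{eq:traj}
 -\langle x_0,\varphi(0)\rangle=\int_0^\infty\Big(\langle x,\dot\varphi-\A\varphi\rangle+\mathfrak b\big(W^{-1}(u,y),\Gamma\varphi\big)\Big)dt
\end{equation}
for all $\varphi\in C_c^1([0,\infty);\D(\A))$, where $\D(\A)$ carries the graph norm. By \eqref{eq:green}, classical solutions are trajectories, and so are their limits.

\begin{theorem}\label{thm:reg}\hfill
\begin{enumerate}[a)]
\item Let the plant be impedance passive, let $\kappa>0$, and let all $P_\kappa(s_l)$ be invertible. If $V(\Hh)<V_N$ or $P_N$ is unidirectional, then \eqref{eq:HP} solves the robust output regulation problem for all small $\epsilon>0$.
\item Let $\A$ be as in Theorem \ref{thm:ex} with $V\ge V_N$, and let $W$ be any invertible matrix. The initial states from which there is a trajectory with $x,u,y\in L^2(0,\infty)$ form a meagre subset of $X$. In particular, no controller \eqref{eq:contr} satisfies items (1) and (2) of the robust output regulation problem.
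\end{enumerate}
\end{theorem}

\begin{proof}
a) The operator $A_\kappa$ is fully damped. So $\Cc$ is admissible for it, and it is exponentially stable by Theorem \ref{thm:stab}. Now apply (R).

b) By \eqref{eq:qm} there are positive numbers $\varepsilon_j\to0$ with $|\Gamma x_j|+\|(i\omega_j-\A)x_j\|\le\varepsilon_j$. Given a square integrable trajectory from $x_0$, put $c_j(t)=e^{-i\omega_jt}\langle x(t),x_j\rangle$. Testing \eqref{eq:traj} with scalar functions times $e^{i\omega_jt}x_j$ shows that $c_j\in H^1(0,\infty)$, that $c_j(0)=\langle x_0,x_j\rangle$, and that
$$
 |\dot c_j(t)|\le C\varepsilon_j\big(\|x(t)\|+|u(t)|+|y(t)|\big).
$$
Therefore $|\langle x_0,x_j\rangle|^2\le2\|c_j\|_{L^2}\|\dot c_j\|_{L^2}=O(\varepsilon_j)$. The functionals $\varepsilon_j^{-1/2}\langle\cdot,x_j\rangle$ have unbounded norms. By the Banach-Steinhaus theorem, the points at which they stay bounded form a meagre set.

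Suppose that a controller satisfies items (1) and (2), and take $v(0)=0$. For every $x_0$, the functions $x$, $z$ and $y=e$ are then square integrable, and so is $u=Kz+K'e$. This contradicts the first claim.
\end{proof}

Part b) includes plants that satisfy all hypotheses of \cite[Thm.~8]{HP}. Indeed, start from ports for which the passivity inequality is an equality, and replace $\B$ by $\B+\Cc$. The new plant is impedance passive and fully damped, so $\Cc$ is admissible. Its transfer function is invertible on $i\mathbb R$ outside the discrete spectrum of $\A|_{\N(\Cc)}$.

\subsection{Unrestricted boundary signals}

One may hope to gain more by giving up square integrability of $u$ and $y$. We call $x\in L^2_{loc}([0,\infty);X)$ a \emph{free trajectory from $x_0$} if \eqref{eq:traj} holds for all $\varphi\in C_c^1([0,\infty);\N(\Gamma))$. The boundary term then disappears, so only the differential equation and the initial condition are imposed.

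\begin{theorem}\label{thm:free}\hfill
\begin{enumerate}[a)]
\item If $\rp P_0=0$ and $V(\Hh)<V_N^*$, then there is a free trajectory in $L^2(0,\infty;X)$ from every $x_0\in X$.
\item If $\A$ is as in Theorem \ref{thm:ex} with $V\ge V_N^*$, then the initial states with this property form a meagre set.
\end{enumerate}
\end{theorem}

\begin{proof}
a) We have $\|z\|\le C\|(i\omega-\A)z\|$ for all $z\in\N(\Gamma)$ and $\omega\in\mathbb R$. For large $|\omega|$ this is Theorem \ref{thm:key} with $V=V_N^*$. For bounded $\omega$ it follows from Gronwall's inequality in $\zeta$.

Let $\varphi$ be a test function and $f=\dot\varphi-\A\varphi$. We apply the estimate to the Fourier transform of $\min\{t/T,1\}\varphi(t)$, extended by zero to $t<0$. Plancherel's theorem gives
$$
 \|\varphi\|_{L^2(T,2T)}\le C\|f\|_{L^2}+CT^{-1}\|\varphi\|_{L^2(0,T)} .
$$
Since $\A$ is skew-symmetric on $\N(\Gamma)$, we also have $\big|\|\varphi(t)\|-\|\varphi(0)\|\big|\le t^{1/2}\|f\|_{L^2}$. Hence
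$$
 T^{1/2}\|\varphi(0)\|\le CT^{-1/2}\|\varphi(0)\|+C_T\|f\|_{L^2},
$$
and a large $T$ gives $\|\varphi(0)\|\le C\|f\|_{L^2}$. Thus $f\mapsto-\langle x_0,\varphi(0)\rangle$ is a well-defined bounded antilinear functional on a subspace of $L^2(0,\infty;X)$. Its Riesz representative is a free trajectory from $x_0$.

b) Repeat the proof of part b) of Theorem \ref{thm:reg} with $x_j^0$ and \eqref{eq:qm0}. Now $|\dot c_j(t)|\le\varepsilon_j\|x(t)\|$.
\end{proof}

\section{A rough Euler-Bernoulli beam}\label{sec:beam}

The example of \cite{HP} is the beam equation $\rho\,\partial_t^2\nu=-\partial_\zeta^2(EI\,\partial_\zeta^2\nu)$ with four boundary controls and four measurements. It corresponds to $N=2$, $P_0=P_1=0$ and
$$
 P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\Hh=\begin{bmatrix}\rho^{-1}&0\\0&EI\end{bmatrix}.
$$
The Thompson distance is here the larger of the absolute increments of $\log\rho$ and $\log EI$. The two thresholds are $V_2=0$ and $V_2^*=8$.

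Suppose that $\rho$ and $EI$ are continuous and that the roughness $V$ is finite. Under negative output feedback, classical solutions then decay as $O(t^{-s})$ for every $s<8/V$, where $8/0=\infty$. If $V<8$, unrestricted boundary action produces a square integrable motion from every initial state.

Conversely, Theorem \ref{thm:ex} with $\Hh_0=I$ gives beams with $\rho=\varrho$ and $EI=1/\varrho$ of any finite roughness $V$. They can be taken arbitrarily close to the uniform beam in any given $C^\sigma$, $\sigma<1$. The robust output regulation problem is unsolvable for all of them, including the one with $V=0$. For $V>0$ the decay bound $O(t^{-8/V})$ fails. For $V\ge8$, no boundary action at all produces a square integrable motion from a generic initial state.

\section{Conclusions}

For fully controlled impedance passive port-Hamiltonian systems with continuous densities and waves in both directions, exponential stabilization is guaranteed precisely for roughness below $4N\lfloor(N-1)/2\rfloor$. In this range the minimal order controller of \cite{HP} achieves robust regulation whenever the signal frequencies avoid the transmission zeros. No controller with square integrable boundary signals has a larger range. Our upper bounds use continuity to separate propagating from evanescent waves, and we make no claim about densities with jumps.

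\appendix

\section{Propagating and evanescent waves}

Let $J$ be an invertible Hermitian $n\times n$ matrix. For $r>0$ and $Z=(Z_0,\dots,Z_{N-1})\in(\mathbb C^n)^N$, put
$$
 M(r)Z=(Z_1,\dots,Z_{N-1},J^{-1}rZ_0),\qquad\JJ Z=(JZ_{N-1},\dots,JZ_0).
$$
Let $\Pi_+,\Pi_-,\Pi_s,\Pi_u$ be the spectral projections of $M=M(r)$ for the positive axis, the negative axis, and the open upper and lower half-planes. Set $\Pi_c=\Pi_++\Pi_-$ and $G_c=\JJ(\Pi_+-\Pi_-)$.

\begin{lemma}\label{lem:alg}
The following hold, with constants that are uniform for $r$ in compact sets of positive definite matrices.
\begin{enumerate}[a)]
\item The four projections are smooth in $r$ and sum to $I$. The matrices $\JJ M$, $G_c$ and $G_cM$ are Hermitian, $\Pi_c^*\JJ(I-\Pi_c)=0$, and $Z^*G_cZ\asymp|\Pi_cZ|^2$. If $N$ is odd and $J$ is definite, then $\Pi_+=0$ or $\Pi_-=0$.
\item If $r$ is a $C^1$ function of $\zeta$ and $Z=\Pi_cZ$, then
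$$
 |Z^*G_c'Z|\le\frac1N\,|r^{-1/2}r'r^{-1/2}|\;Z^*G_cZ .
$$
\item For all $Z$ we have $|Z|\le C\big(|\Pi_uZ|+\sum_{j=m}^{N-1}|Z_j|\big)$, and the same holds with $\Pi_s$ in place of $\Pi_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Choose a basis $e_1,\dots,e_n$ with $e_l^*re_{l'}=\delta_{ll'}$ and $re_l=t_lJe_l$, where $t_l\in\mathbb R\setminus\{0\}$. The vectors
$$
 v_{l,\mu}=(e_l,\mu e_l,\dots,\mu^{N-1}e_l),\qquad\mu^N=t_l,
$$
form a basis, and $Mv_{l,\mu}=\mu v_{l,\mu}$. The eigenvalues are nonzero and their arguments are multiples of $\pi/N$. So the four groups of eigenvalues stay separated as $r$ varies, and the projections are smooth. If $N$ is odd and $J$ is definite, all real eigenvalues have the same sign.

The identity $Y^*\JJ MZ=Y_0^*rZ_0+\sum_{j=1}^{N-1}Y_j^*JZ_{N-j}$ shows that $\JJ M$ is Hermitian. For real $\mu$ we have
$$
 v_{l,\mu}^*\JJ v_{l',\tilde\mu}=\frac{\delta_{ll'}}{t_l}\sum_{j=0}^{N-1}\mu^j\tilde\mu^{N-1-j}.
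$$
This equals $N/\mu$ if $(l',\tilde\mu)=(l,\mu)$, and $0$ otherwise. Hence $\Pi_c^*\JJ(I-\Pi_c)=0$, and the forms of $G_c$ and $G_cM$ are real and diagonal in this basis. For $Z=\sum c_{l,\mu}v_{l,\mu}$ we get
\begin{equation}\label{eq:Gc}
 Z^*G_cZ=N\sum_{\mu\in\mathbb R}\frac{|c_{l,\mu}|^2}{|\mu|}\asymp|\Pi_cZ|^2 .
\end{equation}

b) Let $f$ equal $1$ near the positive eigenvalues, $-1$ near the negative ones and $0$ near the others. For a contour consisting of small circles around the eigenvalues,
$$
 G_c'=\frac1{2\pi i}\oint f(z)\,\JJ(z-M)^{-1}M'(z-M)^{-1}dz .
$$
Let $\mu$ and $\tilde\mu$ be real. We have $v_{l,\mu}^*\JJ M=\mu v_{l,\mu}^*\JJ$ and $v_{l,\mu}^*\JJ M'v_{l',\tilde\mu}=e_l^*r'e_{l'}$. The residue theorem gives
$$
 v_{l,\mu}^*G_c'v_{l',\tilde\mu}=\begin{cases}0,&\mu\tilde\mu>0,\\[2pt] \dfrac{2\,e_l^*r'e_{l'}}{|\mu|+|\tilde\mu|},&\mu\tilde\mu<0.\end{cases}
$$
With $y_\pm(t)=\sum_{\pm\mu>0}c_{l,\mu}e^{-|\mu|t}e_l$, it follows that
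$$
 Z^*G_c'Z=4\rp\int_0^\infty y_+(t)^*r'y_-(t)\,dt .
$$
Each index $l$ occurs at most once in each of $y_+$ and $y_-$, and the $e_l$ are orthonormal with respect to $r$. Writing $\alpha=|r^{-1/2}r'r^{-1/2}|$, we obtain
$$
 |Z^*G_c'Z|\le2\alpha\int_0^\infty\big(y_+^*ry_++y_-^*ry_-\big)\,dt=\alpha\sum_{\mu\in\mathbb R}\frac{|c_{l,\mu}|^2}{|\mu|}.
$$
The claim follows from \eqref{eq:Gc}.

c) By continuity and compactness, it suffices to show that $\Pi_uZ=0$ and $Z_m=\dots=Z_{N-1}=0$ imply $Z=0$. For each $l$ these conditions give $\sum_\mu c_{l,\mu}\mu^j=0$ for $m\le j<N$, where $\mu$ runs over the $N$th roots of $t_l$ in the closed upper half-plane. There are at most $\lfloor N/2\rfloor+1=N-m$ such roots, and they are distinct and nonzero. By Vandermonde's determinant all $c_{l,\mu}$ vanish. The proof for $\Pi_s$ is the same.
\end{proof}

\end{document}
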